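# Which Set Functions Can Reinforcement Learning Optimize? An Exact Worst-Case Threshold under Reward Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The ROSA framework induces diverse policies by drawing a reward function at random and scoring a group of sampled actions with a set function $f$. We determine which choices of $f$ can be optimized for all reward distributions, and by how much the others must fall short. The learner is given an exact solver for ordinary, scalar-reward reinforcement learning (RL). For every $f$ on a finite set of reward values, we identify a constant $\Gamma(f)$ that is a sharp threshold. Expected error $\Gamma(f)+\varepsilon$ is attainable with a number of solver calls independent of the number $N$ of actions, while error $\Gamma(f)-\varepsilon$ requires order $N$ calls in the worst case. The constant vanishes in exactly two cases: a deterministic policy is always optimal, or the objective is always concave. Every other set function has spurious local optima on some instance. Even with all rewards known, its optimization to inverse-polynomial accuracy is NP-hard under randomized reductions, and accuracy $\varepsilon$ takes time $N^{\Omega(1/\varepsilon)}$ under randomized Gap-ETH. The proposed ROSA+Softmax objective is in this hard class for every group size $n\ge3$, every temperature and every interval of reward values. Max and log-sum-exp are concave.

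## 1 Introduction

Standard RL maximizes an objective that is linear in the action distribution, and so has no reason to prefer a diverse policy. GX-Chen et al. (2026) obtain diversity by combining uncertainty about the reward with a non-linear score for a group of $n$ actions. Their framework, *Randomized Objectives, Set Actions* (ROSA), accepts any set function $f$ and supplies an unbiased policy gradient for it. They characterize optimal policies for one-hot rewards, experiment with Max and Softmax, and leave the wider choice of set function open.

An unbiased gradient does not tell us whether training can reach a good policy. Concavity is known to suffice: a concave objective can be maximized by solving a short sequence of ordinary RL problems (Hazan et al., 2019; Zahavy et al., 2021). Many natural set functions are not concave, however, including majority voting and best-of-$n$ selection by an imperfect verifier. One might hope that a better surrogate reward or advantage estimator would handle them.

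In this work, we settle this question for every set function on finitely many reward values, in the worst case over reward distributions. We let the learner solve any scalar-reward problem exactly, so that the remaining difficulty is due to the set function. One algorithm then attains the best possible error. It optimizes the concave envelope of the reward score and collapses the resulting policy by a random amount, whose distribution does not depend on the instance.

The main contributions are:

- **An exact threshold.** We give a formula for the smallest error attainable with a number of solver calls sublinear in $N$, together with an algorithm and an unconditional lower bound (Theorem 3.1).
- **A trichotomy.** The threshold is zero only for set functions that never require diversity and for those whose objective is always concave (Theorem 3.2).
- **Tight hardness with known rewards.** For every remaining set function, exhaustive search over small supports has the optimal order of exponent, assuming randomized Gap-ETH (Theorem 4.1).
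- **A classification of common choices.** We classify Softmax, smooth strictly concave functions of the reward sum, verifier-based selection and majority voting (Theorem 5.1).

## 2 Background

We consider a single state, a set $\mathcal Y$ of $N$ actions, and a set $\mathcal V$ of $q<\infty$ reward values. The values may be numbers, vectors or labels. Fix $n\ge2$ and a symmetric function $f:\mathcal V^n\to\mathbb R$, rescaled to take values in $[0,1]$. For a distribution $\nu\in\mathscr P(\mathcal V)$, define

$$F(\nu)=\mathbb E\,f(Z_1,\dots,Z_n),\qquad Z_i\overset{\text{i.i.d.}}{\sim}\nu .$$

For a reward function $R:\mathcal Y\to\mathcal V$ and a policy $\pi\in\mathscr P(\mathcal Y)$, write $R\pi$ for the law of $R(Y)$ with $Y\sim\pi$. The **ROSA+$f$ objective** for a reward distribution $\rho$ is

$$\mathcal J(\pi)=\mathbb E_{R\sim\rho}\,\mathbb E_{Y_{1:n}\sim\pi}\,f\big(R(Y_1),\dots,R(Y_n)\big)=\mathbb E_{R\sim\rho}\,F(R\pi).\tag{1}$$

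The *error* of a policy $\pi$ is $\max\mathcal J-\mathcal J(\pi)$.

An *instance* is an ensemble $R_1,\dots,R_m$, with $\rho$ uniform over its members. Any other $\rho$ can be replaced by $O(n\varepsilon^{-2}\log N)$ draws from it, which with high probability changes every policy's value by at most $\varepsilon$ (Lemma A.1). We call $s(y)=(R_1(y),\dots,R_m(y))$ the *score vector* of $y$.

### 2.1 Access to standard reinforcement learning

The learner knows $f$, $\mathcal Y$ and $m$. It learns about the instance through **RL calls**. In one call it chooses any scalar reward $\varphi:\mathcal Y\times\mathcal V^m\to\mathbb R$ and receives an action

$$y\in\arg\max_{y'\in\mathcal Y}\varphi\big(y',s(y')\big)$$

together with $s(y)$. Ties are broken in a fixed order. The learner may be adaptive and randomized, has unlimited computation, and finally outputs any policy.

One call suffices to score a rollout of the learner's choice, by taking $\varphi$ to be its indicator. One call also yields an exact sample from a KL-regularized optimum $\pi(y)\propto\pi_{\rm ref}(y)e^{\varphi(y,s(y))}$, by adding $\log\pi_{\rm ref}(y)$ and independent Gumbel noise to $\varphi$. The model therefore includes every method that learns by scoring rollouts, whatever its group size or advantage estimator.

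## 3 The error threshold of a set function

### 3.1 Concavify, then collapse

The threshold is built from two operations on $F$. The first is the **concave envelope**

$$\widehat F(\nu)=\max\big\{\mathbb E\,F(\nu'):\ \nu'\text{ a random element of }\mathscr P(\mathcal V),\ \mathbb E\,\nu'=\nu\big\}.$$

By Carathéodory's theorem, the maximum is attained by a finitely supported $\nu'$, which we call an *optimal splitting* of $\nu$.

The second is **partial collapse**. Given a finite probability vector $p$, draw independent actions $Y_1,Y_2,\dots$ from a policy and replace that policy by $\sum_ip_i\delta_{Y_i}$. If the original reward law is $\nu$, the expected score becomes

$$F_p(\nu)=\mathbb E\,F\Big(\sum_ip_i\delta_{Z_i}\Big),\qquad Z_i\overset{\text{i.i.d.}}{\sim}\nu .$$

The vector $p=(1)$ gives a deterministic policy, while a long uniform vector barely changes the score. For a finitely supported distribution $P$ over such vectors, put $F_P=\mathbb E_{p\sim P}F_p$. Define

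$$\boxed{\ \Gamma(f)=\inf_P\ \max_{\nu\in\mathscr P(\mathcal V)}\big[\widehat F(\nu)-F_P(\nu)\big].\ }\tag{2}$$

Since $F_P\le\widehat F$, we have $\Gamma(f)\ge0$. The formula involves neither the action space nor the reward distribution.

**Algorithm 1** (inputs: number of calls $T$, step size $\eta$, collapse law $P$).

1. Set $g_j^1=0\in\mathbb R^{\mathcal V}$ for $j=1,\dots,m$.
2. For $t=1,\dots,T$:
   - Use one RL call to find $y_t\in\arg\max_y\frac1m\sum_jg_j^t(R_j(y))$.
   - For each $j$, choose $\nu_j^t\in\arg\max_\nu\big[F(\nu)-\langle g_j^t,\nu\rangle\big]$.
   - For each $j$, set $g_j^{t+1}=g_j^t-\eta\big(\delta_{R_j(y_t)}-\nu_j^t\big)$.
3. Let $\bar\pi=\frac1T\sum_t\delta_{y_t}$. Draw $p\sim P$ and independent $Y_i\sim\bar\pi$. Return $\sum_ip_i\delta_{Y_i}$.

Step 2 is a standard dual method, of the kind used by Zahavy et al. (2021). It yields a policy whose value under $\widehat F$ is nearly as large as $\max\mathcal J$, or larger. Step 3 converts this into a guarantee under $F$.

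### 3.2 Optimality of the algorithm

**Theorem 3.1 (Exact threshold).** *Let $f:\mathcal V^n\to[0,1]$ be any set function on $q$ reward values, and let $\varepsilon\in(0,1)$.*

**(a)** *With $T=\lceil2n^2q/\varepsilon^2\rceil$ calls, and with $\eta$ and $P$ depending only on $f$ and $\varepsilon$, Algorithm 1 has expected error at most $\Gamma(f)+\varepsilon$ on every instance.*

**(b)** *Let $N\ge50n^3/\varepsilon^2$. Every learner that makes at most $\varepsilon^2N/(50n^3)$ calls has expected error at least $\Gamma(f)-\varepsilon$ on some instance with $N$ actions and $\lceil25n\varepsilon^{-2}\log N\rceil$ reward functions.*

At error $\Gamma(f)$, the required number of calls thus jumps from a constant to a constant fraction of all actions. For sequence generation, the latter is exponential in the sequence length.

The lower bound hides a small team of actions. Each member's score vector has the same distribution as that of any other action, so no scalar reward favours it. The members' scores are correlated, however, and together they nearly attain $\widehat F$. A learner that misses the team can attain only a partially collapsed value $F_p$.

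**Example (majority of three).** Take binary rewards and $n=3$, and let $f$ indicate at least two successes. At success probability $x$, we have $F(x)=3x^2-2x^3$. The envelope is $9x/8$ for $x\le3/4$ and equals $F$ afterwards. If two of the three samples use the same atom of $p$, that atom decides the vote. Hence $F_P(x)=(1-w)x+wF(x)$, where $w\in[0,1)$ is the probability of three distinct atoms. Evaluating (2) numerically gives $\Gamma\approx0.066$ at $w\approx0.32$. Always collapsing gives about $0.096$, and never collapsing gives $0.125$.

### 3.3 When the threshold vanishes

Let $\ell(\nu)=\sum_v\nu(v)f(v,\dots,v)$, so that $\ell=F_{(1)}$. We call $f$

- **collapsing** if $F\le\ell$ on $\mathscr P(\mathcal V)$;
- **concave** if $F$ is concave on $\mathscr P(\mathcal V)$;
- **frustrated** if it is neither.

Concavity here refers to the reward *law*. For example, Max is convex in the reward values but concave in our sense.

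**Theorem 3.2 (Trichotomy).** *Let $f:\mathcal V^n\to[0,1]$ be a set function on a finite set $\mathcal V$.*

**(a)** *$f$ is collapsing if and only if every reward distribution has a deterministic optimal policy. In this case $\Gamma(f)=0$, and one RL call finds an optimum.*

**(b)** *$f$ is concave if and only if $\mathcal J$ is concave for every reward distribution. In this case $\Gamma(f)=0$, and $O(n^2/\varepsilon)$ calls give error at most $\varepsilon$.*

**(c)** *If $f$ is frustrated, then $\Gamma(f)>0$.*

Part (c) is the converse to the known reductions for concave objectives. Suppose a set function ever makes diversity strictly worthwhile. Then it can be optimized to arbitrary accuracy on all instances with $o(N)$ RL calls **if and only if** it is concave.

**Remark 3.3.** On an infinite set of reward values, call $f$ collapsing or concave if all its finite restrictions are, and frustrated otherwise. The first two properties pass to subsets. A frustrated $f$ therefore has a frustrated finite restriction, to which all our lower bounds apply. The call counts in Theorem 3.2(a,b) do not depend on $q$.

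## 4 Beyond the oracle: instances with known rewards

We now give the learner the whole $m\times N$ table of rewards and measure running time, with $f$ fixed. In the collapsing and concave cases, the methods of Theorem 3.2 use $\mathrm{poly}(N,m,1/\varepsilon)$ arithmetic operations.

The lower bounds use the following gap problem, with constants $\gamma\in(0,1)$ and $\Delta\in\mathbb N$. The input is a 3-CNF formula with $M$ clauses, each variable occurring in at most $\Delta$ of them. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.

For suitable constants this problem is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). The **randomized Gap-ETH** is the hypothesis that, for some $\gamma$, $\Delta$ and $\beta_0>0$, it has no bounded-error algorithm running in time $O(2^{\beta_0M})$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

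**Theorem 4.1 (Every frustrated set function is hard).** *Fix a frustrated $f$ on a finite set of reward values.*

**(a)** *On some instance, $\mathcal J$ has a local maximum that is not global.*

**(b)** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time $\mathrm{poly}(N,m,1/\varepsilon)$ finds a policy of error at most $\varepsilon$, with probability at least $2/3$, on every instance.*

**(c)** *Under randomized Gap-ETH, there is $c_f>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no algorithm achieves this guarantee in time $O\big((Nm)^{c_f/\varepsilon}\big)$. Exhaustive search achieves it with $mN^{O(1/\varepsilon)}$ operations.*

A frustrated function has two ingredients. Because it is not collapsing, some reward law makes it penalize fluctuations. Because it is not concave, another reward law makes it favour them. Mixing the two lets a reward distribution emulate an indefinite quadratic objective (Lemma A.3), whatever the remaining details of $f$.

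## 5 Classifying common set functions

The Softmax set function of GX-Chen et al. (2026), at inverse temperature $\beta>0$, is

$$f_{\rm Softmax}(r_1,\dots,r_n)=\frac{\sum_ir_ie^{\beta r_i}}{\sum_ie^{\beta r_i}}.$$

**Theorem 5.1.** *Let $I\subseteq\mathbb R$ be any non-empty open interval.*

**(a) Softmax.** *For every $\beta>0$, $f_{\rm Softmax}$ on $I$ is concave if $n=2$ and frustrated if $n\ge3$.*

**(b) Functions of the sum.** *Let $f=g(r_1+\dots+r_n)$ on $I$, with $g$ strictly concave and twice continuously differentiable on $nI$. Then $f$ is concave if*

$$-g''(x)=\int_{\mathbb R}e^{tx}\,\mu(\mathrm dt)\qquad\text{for all }x\in nI\tag{3}$$

*for some non-negative measure $\mu$. Otherwise it is frustrated.*

**(c) Selection by a verifier.** *Let outcomes $1,\dots,q$ have strictly increasing verifier scores and true rewards $r_1,\dots,r_q$. Let $f$ return the true reward of the highest-scoring sample. Then $f$ is concave if $(r_j)$ is non-decreasing, collapsing if it is non-increasing, and frustrated otherwise.*

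**(d) Majority.** *For binary rewards and odd $n\ge3$, the indicator of a majority of successes is frustrated.*

Table 1 lists consequences, which are verified in Appendix A.5.

| Set function | Reward values | Class |
|---|---|---|
| Min | real | collapsing |
| Max | real | concave |
| $\beta^{-1}\log\sum_ie^{\beta r_i}$ | real | concave |
| $\sqrt{\sum_i r_i}$ and $1-e^{-\sum_i r_i}$ | positive | concave |
| $\tanh\sum_i r_i$ | any positive interval | frustrated |
| Softmax, any $n$ | $\{0,1\}$ | concave |
| Softmax, $n=2$ | real | concave |
| Softmax, $n\ge3$ | any interval | frustrated |

*Table 1: Classes of common set functions.*

For uniformly weighted one-hot rewards, Theorem 4.1 of GX-Chen et al. (2026) gives the same optimum to all strictly increasing, strictly concave functions of the reward sum. Part (b) shows that this family splits once rewards are continuous: its smooth members are tractable exactly when (3) holds.

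For Softmax with $n\ge3$, neither changing the temperature nor narrowing the reward interval restores concavity. Log-sum-exp also interpolates between mean and max, up to an additive constant, and it is always concave.

These results do not conflict with the binary-reward language model experiments of GX-Chen et al. (2026), in which Softmax is concave. Our proof also gives no numerical lower bound on $\Gamma$ for Softmax on a narrow interval, where it may be very small.

## 6 Related work

**Objectives over sets of actions.** Policy gradients for inference-time objectives were developed by Chow et al. (2024) and Tang et al. (2025), among others. Later variants use diversity scores (Orney et al., 2026), order statistics (Parmas et al., 2026) and reward uncertainty (Nishimori et al., 2026; GX-Chen et al., 2026). Poiani et al. (2026) study max@$k$ in Markov decision processes. These works construct estimators or analyse particular objectives. To our knowledge, neither a classification of all set functions nor their optimal errors was known.

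**Reductions to standard RL.** Hazan et al. (2019) and Zahavy et al. (2021) reduce concave utility maximization to scalar-reward problems. The algorithm in Theorem 3.2(b) and the loop in Algorithm 1 follow this approach. The new parts are the collapse step, the matching lower bound and the necessity of concavity.

**Optimal relaxations.** Theorem 3.1 is modelled on results that turn the gap of a relaxation into a hardness threshold, notably Raghavendra (2008) for constraint satisfaction and Vondrák (2013) for submodular maximization. Splitting a distribution to attain a concave envelope goes back to Aumann and Maschler (1995). The Lipschitz property of the envelope is also known (see Laraki, 2004), and we include a short proof.

**Optimization over the simplex.** Quadratic optimization over the simplex is hard when the quadratic is arbitrary (Motzkin and Straus, 1965). Fixed-degree polynomials admit an approximation scheme by enumeration (de Klerk et al., 2006), which is the upper bound in Theorem 4.1(c). Cheng et al. (2015) give approximation schemes and hardness results for related mixture-selection problems. Our lower bound holds for each fixed frustrated $f$, with only the rewards as input. It uses the standard device of grouping clauses into blocks (Aaronson et al., 2014; Manurangsi, 2020).

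**Softmax operators.** Asadi and Littman (2017) also recommend log-sum-exp over Boltzmann averaging. Their reason is different: the latter can fail to be a non-expansion in value iteration.

## 7 Conclusion

For every set function on finitely many reward values, formula (2) gives the worst-case error of reducing ROSA to a small number of ordinary RL problems. Among set functions that can require diversity, this error is zero exactly for the concave ones. Under standard complexity assumptions, the same boundary governs computation with known rewards. Concavity in the reward law is therefore the property to check when designing a set objective for unrestricted reward distributions. Particular reward distributions may still be easy for a frustrated set function, and identifying them remains open.

# APPENDICES

## A Proofs

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance.

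### A.1 Basic estimates

**Lemma A.1.**

**(i)** *$F$, $\widehat F$ and every $F_P$ are $n$-Lipschitz in total variation.*

**(ii)** *If the rewards $R(y)$ are independent with laws $\nu_y$, then*

$$\Big|\mathbb E\,F(R\pi)-F\Big(\sum_y\pi(y)\nu_y\Big)\Big|\le\binom n2\|\pi\|^2 .$$

*In particular, $|F_p-F|\le\binom n2\|p\|^2$.*

**(iii)** *Let $\mathcal J_m$ be the objective of an ensemble of $m$ independent draws from $\rho$. Then*

$$\mathbb E\max_\pi(\mathcal J_m-\mathcal J)(\pi)\le\sqrt{\frac{n\log N}{2m}},\qquad \mathbb P\Big(\max_\pi|\mathcal J_m-\mathcal J|(\pi)>t\Big)\le2N^ne^{-2mt^2}.$$

*Proof.* (i) Both $F$ and $F_P$ are averages of $[0,1]$-valued functions of at most $n$ independent draws from $\nu$. Coupling these draws proves the claim for them.

For $\widehat F$, take a maximal coupling of $\nu$ and $\tilde\nu$, with transition kernel $Q$. Let $\nu'$ be an optimal splitting of $\nu$. Then $\nu'Q$ has mean $\tilde\nu$, and

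$$\mathbb E\,\mathrm{TV}(\nu',\nu'Q)\le\sum_v\nu(v)\big(1-Q(v,v)\big)=\mathrm{TV}(\nu,\tilde\nu).$$

Thus $\widehat F(\tilde\nu)\ge\mathbb E F(\nu'Q)\ge\widehat F(\nu)-n\,\mathrm{TV}(\nu,\tilde\nu)$.

(ii) Draw $Y_{1:n}$ independently from $\pi$. The second term is the expected score when each $Y_i$ receives a fresh reward from $\nu_{Y_i}$. Given that the $Y_i$ are distinct, these rewards have the same joint law as $(R(Y_i))_i$. A repetition has probability at most $\binom n2\|\pi\|^2$.

(iii) The difference $(\mathcal J_m-\mathcal J)(\pi)$ is a convex combination of $N^n$ centred sample means, one for each tuple of actions. Apply Hoeffding's inequality and the corresponding maximal inequality. ∎

### A.2 Proof of Theorem 3.1

**Upper bound.** Put $z_j^t=\delta_{R_j(y_t)}-\nu_j^t$, so that $\|z_j^t\|^2\le2$. For every policy $\pi$, the choice of $\nu_j^t$ gives

$$F(R_j\pi)\le F(\nu_j^t)+\langle g_j^t,R_j\pi-\nu_j^t\rangle .$$

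Averaging over $j$ and using the choice of $y_t$, we obtain

$$\max\mathcal J\le\frac1m\sum_j\big[F(\nu_j^t)+\langle g_j^t,z_j^t\rangle\big].\tag{4}$$

Let bars denote averages over $t$, so that $\bar z_j=R_j\bar\pi-\bar\nu_j$. Since $g_j^t=-\eta\sum_{t'<t}z_j^{t'}$,

$$\frac1T\sum_t\langle g_j^t,z_j^t\rangle=-\frac{\eta T}2\|\bar z_j\|^2+\frac\eta{2T}\sum_t\|z_j^t\|^2\le-\frac{\eta T}2\|\bar z_j\|^2+\eta .$$

By the definition of $\widehat F$ and Lemma A.1(i),

$$\frac1T\sum_tF(\nu_j^t)\le\widehat F(\bar\nu_j)\le\widehat F(R_j\bar\pi)+\frac{n\sqrt q}2\|\bar z_j\| .$$

Average (4) over $t$, insert these two bounds, and maximize over $\|\bar z_j\|$:

$$\max\mathcal J\le\frac1m\sum_j\widehat F(R_j\bar\pi)+\frac{n^2q}{8\eta T}+\eta .$$

With $\eta=n\sqrt{q/(8T)}$, the last two terms sum to $n\sqrt{q/(2T)}\le\varepsilon/2$.

Choose $P$ with $\widehat F-F_P\le\Gamma(f)+\varepsilon/2$ everywhere. The returned policy has expected value $\frac1m\sum_jF_P(R_j\bar\pi)$, which is at least $\max\mathcal J-\Gamma(f)-\varepsilon$.

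**Lower bound.** Set

$$\alpha=\varepsilon/5,\qquad k=\lceil n^2/\alpha\rceil\le2n^2/\alpha,\qquad m=\lceil n\alpha^{-2}\log N\rceil .$$

Let $T$ be the learner's bound on the number of calls. The hypotheses imply $nk/N\le\alpha$ and $2kT/N\le\alpha$.

*Step 1: a hard distribution over reward laws.* Take a finite net of $\mathscr P(\mathcal V)$ with radius $\alpha/(2n)$ in total variation. By Lemma A.1(i), each function $\widehat F-F_P$ is at least $\Gamma(f)-\alpha$ somewhere on the net. The restrictions of these functions to the net form a convex set. Separating it from the open convex set of vectors with all coordinates below $\Gamma(f)-\alpha$ gives a probability distribution $\Lambda$ on the net with

$$A-B\ge\Gamma(f)-\alpha,\qquad\text{where } A=\mathbb E_\Lambda\widehat F,\quad B=\sup_p\mathbb E_\Lambda F_p .\tag{5}$$

*Step 2: a random instance.* Independently for each $j\le m$, draw $\nu_j\sim\Lambda$, and then draw $\nu_j'$ from an optimal splitting of $\nu_j$. Given these laws, draw all entries

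$$R_j^0(y)\sim\nu_j,\qquad R_j'(y)\sim\nu_j'$$

independently. Let $K\subseteq\mathcal Y$ be an independent uniform subset of size $k$. The instance $R^1$ agrees with $R'$ on $K$ and with $R^0$ elsewhere. Write $\mathcal J^0$ and $\mathcal J^1$ for the objectives of $R^0$ and $R^1$.

For each fixed $\pi$, we have $\mathbb E\mathcal J^0(\pi)=\mathbb E_\Lambda F_\pi\le B$. Lemma A.1(iii) therefore gives

$$\mathbb E\max\mathcal J^0\le B+\alpha .\tag{6}$$

Applying Lemma A.1(ii) to the uniform policy on $K$ gives

$$\mathbb E\max\mathcal J^1\ge\mathbb E F(\nu_1')-\alpha=A-\alpha .\tag{7}$$

*Step 3: the learner rarely notices $K$.* Use the same internal randomness in all runs of the learner. Let $R^{(y)}$ be $R^0$ with only the score vector of $y$ replaced by its score vector under $R'$. Since $\mathbb E[\nu_j'\mid\nu_j]=\nu_j$, the tables $R^{(y)}$ and $R^0$ have the same distribution.

Let $E_y$ be the event that some call returns $y$ in the run on $R^0$. Let $E_y'$ be the same event for the run on $R^{(y)}$. Then

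$$\sum_y\mathbb P(E_y')=\sum_y\mathbb P(E_y)\le T .$$

If neither $E_y$ nor $E_y'$ occurs, these two runs agree call by call. Indeed, given the same history they submit the same scalar reward, and both receive the best action other than $y$.

Suppose that neither event occurs for any $y\in K$. In each call of the run on $R^0$, the returned action lies outside $K$. It also beats each $y\in K$, under the fixed tie-breaking order, when the score vector of $y$ is replaced. It is therefore the answer to that call on $R^1$ as well. By induction, the runs on $R^0$ and $R^1$ agree.

The set $K$ is independent of all the events $E_y$ and $E'_y$. Hence the outputs $\hat\pi^0$ and $\hat\pi^1$ of the two runs differ with probability at most $2kT/N\le\alpha$.

*Step 4: the error.* For every policy, $\mathcal J^1(\pi)\le\mathcal J^0(\pi)+n\pi(K)$. Since $\hat\pi^0$ is independent of $K$, we have $\mathbb E\hat\pi^0(K)=k/N$. By (6) and Step 3,

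$$\mathbb E\mathcal J^1(\hat\pi^1)\le\mathbb E\mathcal J^0(\hat\pi^0)+\frac{nk}N+\alpha\le B+3\alpha .$$

Together with (5) and (7), this shows that the expected error on $R^1$ is at least $\Gamma(f)-5\alpha=\Gamma(f)-\varepsilon$. Some realization of $R^1$ has at least this expected error. ∎

### A.3 Proof of Theorem 3.2

We first show that a set function which is not collapsing penalizes fluctuations around some reward law. Rationality of this law is needed only in Appendix A.4.

**Lemma A.2.** *Suppose $f$ is not collapsing. There are $c>0$ and a rational $\bar\nu\in\mathscr P(\mathcal V)$, whose support $\mathcal V_0$ has at least two elements, such that every random $\xi\in\mathscr P(\mathcal V_0)$ with mean $\bar\nu$ satisfies*

$$\mathbb E F(\xi)\le F(\bar\nu)-c\,\mathbb E\|\xi-\bar\nu\|^2 .\tag{8}$$

*Proof.* Choose $c>0$ with $2c<\max(F-\ell)$. Let $\nu^*$ maximize $F(\nu)-\ell(\nu)+2c\|\nu\|^2$. This function equals $2c$ at each vertex and exceeds $2c$ somewhere. The support $\mathcal V_0$ of $\nu^*$ therefore has at least two elements.

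Work on the face $\mathscr P(\mathcal V_0)$, and put

$$D(\nu,\bar\nu)=F(\nu)-F(\bar\nu)-\langle\nabla F(\bar\nu),\nu-\bar\nu\rangle .$$

The point $\nu^*$ is a maximizer in the relative interior of this face. Maximality and the first-order condition give $D(\nu,\nu^*)\le-2c\|\nu-\nu^*\|^2$ throughout the face.

The Hessian of $F$ along the face is thus at most $-4c$ at $\nu^*$, and at most $-2c$ on a ball of some radius $r>0$ around it. Consequently

$$D(\nu,\bar\nu)\le-c\|\nu-\bar\nu\|^2\tag{9}$$

whenever both points lie in that ball. For $\nu$ outside the ball, $D(\nu,\nu^*)+c\|\nu-\nu^*\|^2\le-cr^2$. By uniform continuity, (9) holds on the whole face for every $\bar\nu$ close enough to $\nu^*$. Choose such a rational $\bar\nu$ with support $\mathcal V_0$, and take expectations in (9). ∎

*Proof of Theorem 3.2.* (a) If $F\le\ell$, then $\mathcal J(\pi)\le\sum_y\pi(y)\mathcal J(\delta_y)$, so a deterministic policy is optimal. One call finds it, because $\mathcal J(\delta_y)$ is a function of $s(y)$. Moreover $\widehat F=\ell=F_{(1)}$, so $\Gamma(f)=0$.

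Conversely, suppose $F(\nu)>\ell(\nu)$. Give $N$ actions independent rewards with law $\nu$. Every deterministic policy has value $\ell(\nu)$. For large $N$, the uniform policy does better by Lemma A.1(ii).

(b) Concavity of $F$ implies that of $\mathcal J$ by (1). For the converse, take $\mathcal Y=\mathcal V$ and the identity reward. If $F$ is concave, then $\widehat F=F$, and long uniform vectors $p$ show that $\Gamma(f)=0$.

We use the following guarantee for the Frank–Wolfe method (Jaggi, 2013, Theorem 1). If a smooth concave function has second derivative at least $-C$ along every segment $t\mapsto(1-t)\pi+t\pi'$, then $T$ linear maximizations give error at most $2C/(T+2)$. For $\mathcal J$, this second derivative is $n(n-1)$ times a signed sum of four expectations of $f$, two of them with a minus sign. We may thus take $C=2n(n-1)$. The linear reward at the iterate $\pi$ is

$$y\mapsto\frac nm\sum_j\mathbb E_{Y_{2:n}\sim\pi}\,f\big(R_j(y),R_j(Y_2),\dots,R_j(Y_n)\big).$$

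If we start from one returned action, each iterate is supported on returned actions. This reward is then a known function of $s(y)$, and each step costs one call.

(c) Take $\bar\nu$ and $c$ from Lemma A.2, and set $c'=c(1-\|\bar\nu\|^2)>0$. Applying (8) to $\xi=\sum_ip_i\delta_{Z_i}$, with independent $Z_i\sim\bar\nu$, gives

$$\widehat F(\bar\nu)-F_p(\bar\nu)\ge c'\|p\|^2 .$$

Since $F$ is not concave, there is $\nu^\circ$ with $b=\widehat F(\nu^\circ)-F(\nu^\circ)>0$. By Lemma A.1(ii),

$$\widehat F(\nu^\circ)-F_p(\nu^\circ)\ge b-\binom n2\|p\|^2 .$$

Give the first inequality weight $1-\eta$ and the second weight $\eta=c'/\big(c'+\binom n2\big)$. The terms in $\|p\|^2$ cancel. Averaging over $p\sim P$ shows that $\Gamma(f)\ge\eta b>0$. ∎

### A.4 Proof of Theorem 4.1

For a random vector $u\in[-1,1]^{\mathcal Y}$, write $Q_u(\pi)=\mathbb E\langle u,\pi\rangle^2$.

**Lemma A.3 (Emulation).** *Let $f$ be frustrated and $\delta\in(0,1)$. There are constants $c_0\in\mathbb R$ and $\lambda,C>0$, depending only on $f$ and $\delta$, with the following property. For any finite $\mathcal Y$ and any random vectors $u,v\in[-1,1]^{\mathcal Y}$, there is a reward distribution such that, for all $\pi$,*

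$$\lambda(1-\delta)Q_u(\pi)-C\big(Q_v(\pi)+\|\pi\|^2\big)\ \le\ \mathcal J(\pi)-c_0\ \le\ \lambda(1+\delta)Q_u(\pi)-\lambda Q_v(\pi).\tag{10}$$

*It can be sampled in polynomial time from rational samples of $u$ and $v$.*

*Proof.* The distribution mixes two components. In both, $\sigma$ is an independent uniform sign.

*First component.* Take $\bar\nu$ from Lemma A.2. Choose a rational vector $\bar d\ne0$ such that $\bar\nu\pm\bar d$ lie in the relative interior of $\mathscr P(\mathcal V_0)$. Given $(v,\sigma)$, draw the rewards independently with laws $\nu_y=\bar\nu+\sigma v_y\bar d$. Then $R\pi$ has mean $\bar\nu$, and

$$\mathbb E\|R\pi-\bar\nu\|^2=\|\bar d\|^2Q_v(\pi)+\sum_y\pi(y)^2\,\mathbb E\big(1-\|\nu_y\|^2\big).$$

The factors $1-\|\nu_y\|^2$ are bounded away from zero. Using (8) for the upper bound and the bounded Hessian of $F$ for the lower bound, we obtain constants $c_1,C_1>0$ with

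$$-C_1\big(Q_v(\pi)+\|\pi\|^2\big)\le\mathbb E F(R\pi)-F(\bar\nu)\le-c_1\big(Q_v(\pi)+\|\pi\|^2\big).\tag{11}$$

*Second component.* The polynomial $F$ is not concave. It therefore has a positive second derivative at some rational interior point $\nu^\circ$, in some rational direction $d^\circ$ whose entries sum to zero. After shrinking $d^\circ$, we have $\nu^\circ\pm d^\circ\in\mathscr P(\mathcal V)$, and Taylor's theorem gives $h>0$ such that, for $|z|\le1$,

$$(1-\delta)hz^2\le\tfrac12\big[F(\nu^\circ+zd^\circ)+F(\nu^\circ-zd^\circ)\big]-F(\nu^\circ)\le(1+\delta)hz^2 .$$

Given $(u,\sigma)$, draw the rewards independently with laws $\nu^\circ+\sigma u_yd^\circ$. Lemma A.1(ii), applied conditionally, gives

$$\big|\mathbb E F(R\pi)-F(\nu^\circ)-hQ_u(\pi)\big|\le\delta hQ_u(\pi)+\binom n2\|\pi\|^2 .\tag{12}$$

*The mixture.* Use the second component with a rational probability $\eta>0$ satisfying $\eta\max\{h,\binom n2\}\le(1-\eta)c_1$. Then (11) and (12) give (10), with

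$$\lambda=\eta h,\qquad c_0=(1-\eta)F(\bar\nu)+\eta F(\nu^\circ),\qquad C=C_1+\tbinom n2 .\qquad∎$$

**Proof of part (a).** Take $\delta=0.05$ and two blocks of $L\ge100C/\lambda$ actions each. Set $v=0$. With independent uniform signs $\sigma_1,\sigma_2$, let $u$ equal $\sigma_1$ on the first block and $0.9\sigma_2$ on the second. All probabilities in Lemma A.3 are then rational, so the distribution is an ensemble.

If $\pi$ gives mass $x$ to the first block, then $Q_u(\pi)=x^2+0.81(1-x)^2$. By (10), the normalized value $(\mathcal J-c_0)/\lambda$ is

- at least $0.75$ at the uniform policy on the second block;
- at most $0.48$ whenever $x=1/2$;
- at most $0.86$ whenever $x\le1/2$;
- at least $0.94$ at the uniform policy on the first block.

A maximizer over the compact set $\{x\le1/2\}$ therefore has $x<1/2$. It is a local maximum that is not global. ∎

**Proof of parts (b) and (c).** We give one reduction from the gap problem, with a parameter $k\in\{1,\dots,M\}$. We may take $\gamma$ rational. Constants below depend only on $f$, $\gamma$ and $\Delta$.

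*Step 1: actions.* Split the clauses into $k$ non-empty groups of size at most $2M/k$. For each group, and each $\pm1$ assignment to its variables that satisfies all its clauses, create $L$ actions. The constant $L$ is chosen in Step 4. If some group has no such assignment, reject the formula. We have $N\le Lk\,2^{6M/k}$.

A *link* consists of a variable and an unordered pair of distinct groups containing it. Let $\mathcal E$ be the set of links, and $\mathcal E_i$ the set of those involving group $i$. Choose a perfect square $S$ with

$$6\Delta M/k\le S\le24\Delta M/k .$$

Then $|\mathcal E_i|\le S$ and $|\mathcal E|\le kS/2$.

For an action $y$ of group $i$, define $w_y\in\{0,\pm1\}^{\mathcal E}$ as follows. On a link in $\mathcal E_i$, it is the value that $y$ gives to the link's variable. Elsewhere it is zero.

For a policy $\pi$, let $\pi_i$ be the mass of group $i$. A bar with subscript $i$ denotes the average under $\pi$ conditioned on that group; if $\pi_i=0$, use a fixed action of the group. Call $\pi$ *inconsistent* if

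$$\Big\|\sum_i\bar w_i\Big\|^2\le4|\mathcal E|-4\gamma M/\Delta .\tag{13}$$

This condition can be checked in polynomial time.

*Step 2: for a no-instance, every policy is inconsistent.* By convexity it suffices to consider one action from each group. The left side of (13) is then four times the number of links whose two groups agree.

Give each variable the value it has in the first group containing it. This assignment violates at least $\gamma M$ clauses, and each of them contains a variable on which two groups disagree. There are thus at least $\gamma M/\Delta$ disagreeing links, which proves (13).

It remains to build rewards under which, for a satisfiable formula, inconsistent policies are suboptimal.

*Step 3: rewards.* Set

$$\theta=\frac{\gamma}{6\Delta^2},\qquad\zeta=\frac\theta{12},\qquad\delta=\frac{\zeta^2}2,\qquad H=\Big\lceil\frac{\sqrt6}\zeta\Big\rceil .$$

Choose a rational $\kappa>0$ with $\kappa\le1/H$ and $\kappa^2\le\delta/32$.

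Let $\omega$ be uniform on $\{\pm1\}^{\mathcal E}$. Put $X_y=\langle\omega,w_y\rangle/\sqrt S$, and let $W_y$ be $X_y$ clipped to $[-H,H]$. Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs. For $y$ in group $i$, define

$$u_y=\kappa W_y,\qquad v_y=\frac12\Big(\sigma_i-\frac1k\sum_j\sigma_j\Big).$$

Apply Lemma A.3 to these vectors. Writing $D=\sum_i(\pi_i-1/k)^2$, we have $Q_v(\pi)=D/4$.

Let $\|\cdot\|_2$ denote the $L^2$ norm over $\omega$. If each $h_i$ is a mean-zero function of the coordinates in $\mathcal E_i$, then

$$\Big\|\sum_ih_i\Big\|_2^2\le2\sum_i\|h_i\|_2^2 .\tag{14}$$

To see this, expand in the Fourier basis of $\{\pm1\}^{\mathcal E}$. Each non-empty set of links is contained in at most two of the sets $\mathcal E_i$, so each basis function occurs in at most two of the $h_i$.

Both $X_y$ and $W_y$ have mean zero, by symmetry. Also $\|W_y\|_2\le1$ and $\|X_y-W_y\|_2^2\le\mathbb E X_y^4/H^2\le3/H^2$. Hence (14) gives

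$$\Big\|\frac1k\sum_i(\bar X_i-\bar W_i)\Big\|_2\le\frac\zeta{\sqrt k},\qquad\Big\|\langle W,\pi\rangle-\frac1k\sum_i\bar W_i\Big\|_2\le\sqrt{2D}.\tag{15}$$

Directly from the definition of $X$,

$$\Big\|\frac1k\sum_i\bar X_i\Big\|_2^2=\frac1{k^2S}\Big\|\sum_i\bar w_i\Big\|^2 .\tag{16}$$

*Step 4: the gap.* Suppose the formula is satisfiable and $\pi$ is inconsistent. Put $a=\sqrt{4|\mathcal E|/(kS)}\le\sqrt2$. By (13), the quantity in (16) is at most $(a^2-\theta)/k$. Moreover

$$0\le\sqrt{a^2-\theta}\le a-\frac\theta{2a}\le a-4\zeta .$$

By (15), $\|\langle W,\pi\rangle\|_2\le(a-3\zeta)/\sqrt k+\sqrt{2D}$. The inequality $(x+x')^2\le(1+\delta)x^2+(1+1/\delta)x'^2$ then gives

$$Q_u(\pi)\le\kappa^2\Big[\frac{(1+\delta)(a-3\zeta)^2}k+\frac{4D}\delta\Big].$$

In (10), the penalty $\lambda D/4$ absorbs the term in $D$, by the choice of $\kappa$. Therefore

$$\mathcal J(\pi)-c_0\le\frac{\lambda\kappa^2(1+3\delta)(a-3\zeta)^2}k .\tag{17}$$

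Now let $\pi^*$ be uniform on the $kL$ actions obtained by restricting a satisfying assignment to the groups. For this policy $D=0$, $\|\pi^*\|^2=1/(kL)$, and (16) equals $a^2/k$. By (10) and (15),

$$\mathcal J(\pi^*)-c_0\ge\frac{\lambda\kappa^2(1-\delta)(a-\zeta)^2}k-\frac C{kL}.\tag{18}$$

Since $a\ge4\zeta$, we have $(a-\zeta)^2-(a-3\zeta)^2\ge8\zeta^2$. Since $a^2\le2$, the factors involving $\delta$ reduce this difference by at most $8\delta=4\zeta^2$. Choose $L\ge C/(\lambda\kappa^2\zeta^2)$. Then (17) and (18) show that every inconsistent policy has error at least $g_0/k$, where $g_0$ is any fixed rational number in $(0,3\lambda\kappa^2\zeta^2]$.

*Step 5: conclusion.* Draw an ensemble of $m=O(k^2\log(2N))$ reward functions. By Lemma A.1(iii), with probability at least $0.9$ every policy's value changes by at most $g_0/(8k)$. On this event, if the formula is satisfiable, a policy with ensemble error at most $g_0/(2k)$ is not inconsistent.

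Run the optimization algorithm on the ensemble, with accuracy $\varepsilon\le g_0/(2k)$, and accept if it outputs a policy that is not inconsistent. A no-instance is never accepted, by Step 2. A satisfiable formula is accepted with probability at least $0.6$, which repetition amplifies.

For part (b), take $k=M$ and $\varepsilon=g_0/(2M)$. Then $N$, $m$ and $1/\varepsilon$ are polynomial in $M$, so a polynomial-time algorithm would give $\mathrm{NP}=\mathrm{RP}$.

For part (c), fix a small $\varepsilon$ and take $k=\lfloor g_0/(2\varepsilon)\rfloor\ge g_0/(4\varepsilon)$. For large $M$ we have $Nm\le2^{7M/k}$. The reduction takes time $2^{O(M/k)}$, which is $O(2^{\beta_0M})$ once $\varepsilon$ is small enough. With $c_f=\beta_0g_0/28$, a running time of $O((Nm)^{c_f/\varepsilon})$ would also be $O(2^{\beta_0M})$. This contradicts randomized Gap-ETH.

For the upper bound, draw $k'=\lceil n^2/\varepsilon\rceil$ independent actions from an optimal policy. Sampling $n$ times from their empirical distribution repeats an index with probability at most $\binom n2/k'\le\varepsilon$. The empirical policy therefore has expected error at most $\varepsilon$, and it suffices to evaluate all $N^{k'}$ such policies. ∎

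### A.5 Proof of Theorem 5.1

A symmetric kernel $K$ is *conditionally negative definite* (CND) if $\sum_{a,b}d(a)d(b)K(a,b)\le0$ for every finitely supported $d$ with $\sum_ad(a)=0$. For such a direction $d$,

$$\nabla^2F(\nu)[d,d]=n(n-1)\sum_{a,b}d(a)d(b)\,\mathbb E\,f(a,b,Z_3,\dots,Z_n).$$

This yields two tests.

- If $f(\cdot,\cdot,z_3,\dots,z_n)$ is CND for all $z_3,\dots,z_n$, then $f$ is concave.
- If $f$ is concave, then $f(\cdot,\cdot,z,\dots,z)$ is CND for every $z$, by letting $\nu\to\delta_z$.

**(a) Softmax.** By rescaling and translating rewards, assume $\beta=1$ and $0\in I$. Softmax is at least the mean of its arguments, strictly so unless they are all equal. Since $\ell(\nu)$ is the mean of $\nu$, Softmax is not collapsing.

For $n=2$, put $x=(a-b)/2$. The partial fraction expansion of $\tanh$ gives

$$f(a,b)=\frac{a+b}2+x\tanh x=\frac{a+b}2+2\sum_{j\ge0}\Big(1-\frac{c_j^2}{x^2+c_j^2}\Big),$$

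where $c_0<c_1<\cdots$ are the positive zeros of the cosine. Each function $c_j^2/(x^2+c_j^2)$ is the characteristic function of a Laplace distribution, and so defines a positive semidefinite kernel. Hence $f$ is CND, and therefore concave.

Now let $n\ge3$, and suppose $f$ is concave on $I$. Then

$$K(a,b)=f(a,b,0,\dots,0)=\frac{ae^a+be^b}{e^a+e^b+n-2}$$

is CND on $I$. We show that this forces $K$ to be CND on all of $\mathbb R$.

Put $x(a)=e^a+(n-2)/2$. In the Hilbert space $L^2(0,\infty)^2$, define

$$\Phi(a)=\big(t\mapsto e^{-tx(a)},\ \ t\mapsto ae^a\,e^{-tx(a)}\big).$$

If $(h_1,h_2)=\sum_ad(a)\Phi(a)$, then integrating in $t$ gives

$$\sum_{a,b}d(a)d(b)K(a,b)=2\langle h_1,h_2\rangle .$$

Let $\mathcal H_I$ be the closed span of $\{\Phi(a)-\Phi(0):a\in I\}$. By continuity, $\langle h_1,h_2\rangle\le0$ for all $(h_1,h_2)\in\mathcal H_I$.

If $\psi$ is orthogonal to $\mathcal H_I$, the function $a\mapsto\langle\psi,\Phi(a)\rangle$ is constant on $I$. It is real-analytic on $\mathbb R$, because Laplace transforms of $L^2$ functions are analytic on $(0,\infty)$. It is therefore constant on $\mathbb R$. It follows that $\Phi(a)-\Phi(0)\in\mathcal H_I$ for every real $a$, and so $K$ is CND on $\mathbb R$.

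In particular, $K(a,a)+K(b,b)-2K(a,b)\le0$ for all real $a$ and $b$. But for $a<0$, the left side tends, as $b\to-\infty$, to

$$2ae^a\Big[\frac1{2e^a+n-2}-\frac1{e^a+n-2}\Big]>0 .$$

This is a contradiction, so $f$ is frustrated.

**(b) Functions of the sum.** Strict concavity gives $g(\sum_iZ_i)\ge\frac1n\sum_ig(nZ_i)$, strictly unless the $Z_i$ are all equal. So $f$ is not collapsing. It remains to show that $f$ is concave exactly when (3) holds.

Suppose (3) holds. Let $z$ be a sum of $n-2$ values in $I$. Let $d$ have total sum zero and smallest support point $a_0$. Put $\psi_t(a)=\int_{a_0}^ae^{tx}\,\mathrm dx$. Integrating (3) once in each variable gives

$$\sum_{a,b}d(a)d(b)\,g(a+b+z)=-\int e^{tz}\Big(\sum_ad(a)\psi_t(a)\Big)^2\mu(\mathrm dt)\le0 .$$

Thus $f$ is concave.

For the converse we use the Bernstein–Widder theorem (Widder, 1934). It states that if $h$ is continuous on an open interval $U$, and the kernel $h(a+b)$ is positive semidefinite on $U/2$, then $h(x)=\int e^{tx}\mu(\mathrm dt)$ on $U$ for a non-negative measure $\mu$. By uniqueness of Laplace transforms, $\mu$ is determined by $h$ on any open subinterval.

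Suppose $f$ is concave, and fix $z\in I$. The kernel $g(a+b+(n-2)z)$ is CND on $I$. Apply this to $d=\sum_ic_i(\delta_{a_i+\tau}-\delta_{a_i})/\tau$ and let $\tau\to0$. This shows that $-g''(a+b+(n-2)z)$ is positive semidefinite.

Hence $-g''$ is the Laplace transform of a non-negative measure $\mu_z$ on the interval $2I+(n-2)z$. These intervals overlap for nearby $z$, so $\mu_z$ is locally constant in $z$, and therefore constant. Their union is $nI$, which proves (3).

**(c) Selection by a verifier.** The selected outcome is at most $j$ with probability $\nu(\{1,\dots,j\})^n$. Therefore

$$F(\nu)=r_q-\sum_{j<q}(r_{j+1}-r_j)\,\nu(\{1,\dots,j\})^n .$$

If $(r_j)$ is non-decreasing, $F$ is concave. If it is non-increasing, $F$ is convex, and hence $F\le\ell$.

On the edge with mass $x$ at $i$ and $1-x$ at $j>i$, we have $F=r_j-(r_j-r_i)x^n$. A pair with $r_i<r_j$ shows that $f$ is not collapsing, and a pair with $r_i>r_j$ shows that it is not concave. A non-monotone sequence contains pairs of both kinds.

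**(d) Majority.** Here $\ell(x)=x$, $F(x)=O(x^2)$ as $x\to0$, and $F(1-x)=1-F(x)$. Thus $F$ lies below its chord near $0$ and above it near $1$. It is neither concave nor collapsing. ∎

**The remaining entries of Table 1.** Max and Min are the monotone cases of part (c).

For $g(x)=\sqrt x$, $\log x$ and $1-e^{-x}$, the function $-g''$ is a positive multiple of $x^{-3/2}$, $x^{-2}$ and $e^{-x}$ respectively. Each satisfies (3) for $x>0$. Log-sum-exp is the case $g=\beta^{-1}\log$, after relabelling each reward $r$ as $e^{\beta r}$.

By Hölder's inequality, a positive function satisfying (3) is log-convex. For $g=\tanh$, the function $-g''=2\operatorname{sech}^2\cdot\tanh$ is strictly log-concave on $(0,\infty)$. So (3) fails on every positive interval.

Finally, on $\{0,1\}$, Softmax equals $ke^\beta/(ke^\beta+n-k)$ when there are $k$ successes. This is concave in $k$, so the first test above applies.
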